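\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\val}{\operatorname{val}}
\allowdisplaybreaks

\begin{document}

\title{Orthounimodal Distributionally Robust Optimization Beyond Two Dimensions: Exact Reductions and an Obstruction in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the largest probability of a tail event over orthounimodal densities on a $d$-dimensional orthant, under $n$ box-probability constraints and bounds on the marginal densities. Lam, Liu and Zhang reduced this problem to a finite-dimensional program when $d=2$ and the event is an epigraph, and left $d\ge3$ open. We show that the answer depends on the number of coordinates in which the event fails to be increasing. With one such coordinate, a staircase reduction holds in every dimension; for $d=2$ it lowers the number of steps from $12n+3$ to $2n+1$. With two such coordinates and a piecewise polynomial description of the event, it suffices to mix $n+d+1$ sets built from planar regions of bounded algebraic degree. This covers all piecewise polynomial epigraphs in dimension three. With three such coordinates the reduction can fail: for every $d\ge4$ we construct a polyhedral instance whose optimum is attained, but not by any semialgebraic density. We also obtain an exact linear program for increasing events, and extend the reductions to partial orthounimodality.
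\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} orthounimodality, distributionally robust optimization, shape constraint, finite-dimensional reduction, semialgebraic geometry}

\section{Introduction}

When data in a tail region are scarce, one can bound a rare-event probability by maximizing it over all distributions that agree with a few estimated quantities and have a plausible shape. This is a form of distributionally robust optimization (DRO). For multivariate tails, \citet{LLZ} proposed the shape known as \emph{orthounimodality (OU)}, under which the density does not increase when any one coordinate moves outward. The resulting OU-DRO problem is infinite-dimensional. Their main theorem converts it exactly into a finite-dimensional program in the bivariate case. They ask for a reduction in higher dimensions, and also for one under partial orthounimodality with more than one monotone coordinate.

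We take up both questions. Call a coordinate \emph{free} if the target event is not assumed to be increasing in it. An epigraph $\{x_d\ge g(x_1,\ldots,x_{d-1})\}$, the type of event in \citet{LLZ}, has $d-1$ free coordinates. Many events of practical interest have far fewer. Exceedances of a sum, a maximum or a minimum have none, and a half-space has one for each negative coefficient.

Our main result, Theorem \ref{thm:main}, is an exact finite-dimensional reduction in every dimension for events with at most two free coordinates. With one free coordinate the event need only be measurable, so the bivariate theorem is a special case, and we recover it with a smaller program. With two, the theorem covers all polyhedral events and, for $d=3$, the epigraphs of all piecewise polynomial functions. Theorem \ref{thm:failure} shows that the restriction to two free coordinates cannot be dropped. \emph{For piecewise polynomial epigraphs, a reduction to sets of bounded algebraic degree is therefore always available if and only if $d\le3$.}

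Section \ref{sec:motivation} reviews earlier work and the obstacles in higher dimensions. Section \ref{sec:formulation} states the problem and removes the coordinates that are not free. Section \ref{sec:reduction} treats two free coordinates and arrives at the main theorem, and Section \ref{sec:failure} gives the counterexample. Section \ref{sec:POU} covers partial orthounimodality. The proofs are collected in the Appendix.

\section{Motivation}\label{sec:motivation}

\subsection{Existing Reductions}

The usual route through a shape-constrained DRO problem is to write each feasible distribution as a mixture of elementary ones and to optimize over the mixing measure \citep{Popescu,VGK}. Finitely many atoms then suffice \citep{Richter,Winkler}. Under OU the elementary distributions are uniform on downward closed sets. These sets form an infinite-dimensional family, so bounding the number of atoms does not finish the job. \citet{YY} show that the extreme points of monotone functions under linear constraints mix finitely many \emph{nested} sets, but there too the sets can have any monotone shape.

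For $d=2$, Theorem 2 of \citet{LLZ} overcomes this difficulty by a variational argument. With $n$ box constraints, it suffices to mix $n+3$ staircases, each with $12n+3$ steps of variable width and height. For general $d$, \citet{LLS} approximate the problem by random linear programs and prove consistency under a Slater condition and a bound on the density. Their method allows general objectives, but is not exact at a finite sample size. We know of no earlier exact reduction for $d\ge3$.

\subsection{Challenges Beyond the Bivariate Case}

In dimension three, staircases are no longer enough, because a worst-case set can follow a slanted or curved boundary. We will see that the problem becomes one of choosing several non-crossing monotone curves in the plane. For a single curve this is a non-concave version of the ironing problem in mechanism design \citep{Myerson,Toikka}. Here the curves can merge, separate and jump together, and they could conceivably zigzag infinitely often. The main work is to bound the number of jumps, uniformly over the unknown Lagrange multipliers. The concern is real, since infinitely many oscillations do occur in dimension four.

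\section{Orthounimodal DRO and Layered Sets}\label{sec:formulation}

\subsection{Formulation}

We put the mode at the origin and let $\cD=(0,\infty)^d$. Inequalities between vectors, including strict ones, hold in every coordinate, and $\lambda_k$ is Lebesgue measure on $\R^k$. An \emph{OU function} is an integrable $f:\cD\to[0,\infty)$ that is non-increasing in each coordinate. A set $K\subset\cD$ is \emph{OU} if $0<x'\le x\in K$ implies $x'\in K$. The $i$th marginal density of $f$ at the boundary is
\[
T_i(f)=\lim_{\eta\downarrow0}\frac1\eta\int_{\{x_i\le\eta\}}f=\sup_{\eta>0}\frac1\eta\int_{\{x_i\le\eta\}}f,
\]
where the quotient increases as $\eta$ decreases. For an OU set, $T_i(1_K)=\lambda_{d-1}(\mathrm{pr}_iK)$, where $\mathrm{pr}_i$ deletes the $i$th coordinate.

Given a Borel set $S$ and axis-parallel boxes $B_1,\ldots,B_n$, possibly unbounded, the OU-DRO problem is
\begin{align}
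\sup\ &\int_S f\nonumber\\
\text{subject to }&\underline c\le\int f\le\bar c\nonumber\\
&T_i(f)\le u_i,\quad i=1,\ldots,d\label{eq:DRO}\\
&a_j\int f\le\int_{B_j}f\le b_j\int f,\quad j=1,\ldots,n\nonumber\\
&f\text{ is an OU function},\nonumber
\end{align}
with finite constants $\underline c,\bar c,u_i,a_j,b_j$. This is the problem of \citet[Section 4]{LLZ}, after their removal of the redundant lower density bounds and their normalization of boundary values.

We say that $f'$ \emph{dominates} $f$ if the two functions have the same total mass and the same mass in every $B_j$, while $T_i(f')\le T_i(f)$ for all $i$ and $\int_Sf'\ge\int_Sf$. Domination preserves feasibility whatever the constants are, so we will not need a Slater condition. All OU functions below are assumed to have finite $T_1,\ldots,T_d$.

\begin{definition}[Free coordinates]
The set $S$ is \emph{increasing in $x_i$} if $x\in S\cap\cD$ implies $x+te_i\in S$ for all $t>0$. It is \emph{$k$-free} if it is increasing in each of $x_{k+1},\ldots,x_d$.
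\end{definition}

\subsection{Reduction to Layered Sets}

The \emph{thresholds} of coordinate $i$ are $0$ and the finite positive endpoints of the $i$th sides of the boxes. Their number $m_i$ is at most $2n+1$. Our first lemma, an application of Chebyshev's integral inequality, shows that the density may be taken constant between thresholds in any coordinate that is not free.

\begin{lemma}\label{lem:average}
Let $f$ be an OU function, and let $I=(s,t]\subset(0,\infty)$ have no threshold of coordinate $i$ in its interior. Obtain $f'$ from $f$ by replacing it, on $\{x_i\in I\}$, with its mean over $x_i\in I$. Then $f'$ is OU, has the same total mass and box masses as $f$, and satisfies $T_j(f')\le T_j(f)$ for all $j$. If $S$ is increasing in $x_i$, then $f'$ dominates $f$.
\end{lemma}

The next lemma is the standard bound on the number of atoms. The one after it disposes of the unbounded domain.

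\begin{lemma}\label{lem:atoms}
Let an OU function be a mixture $f=\int1_{K_s}\,d\mu(s)$ of OU sets, where $\mu$ is a positive measure. Then $f$ is dominated by a non-negative combination of at most $n+d+1$ of the functions $1_{K_s}$.
\end{lemma}

\begin{lemma}\label{lem:bounded}
For every feasible $f$ and $\varepsilon>0$ there is a feasible $f'$, bounded and with bounded support, such that $\int_Sf'\ge\int_Sf-\varepsilon$. If $f$ has bounded support, then $f'$ can be chosen to dominate $f$.
\end{lemma}

Let $R$ exceed the largest threshold $R_0$. The thresholds cut $(0,R]$, in coordinate $i$, into consecutive intervals $I_{i1},\ldots,I_{im_i}$, each open on the left. For a given $k$, put
\[
\cP=\prod_{i>k}\{1,\ldots,m_i\},\qquad m=|\cP|\le(2n+1)^{d-k},\qquad C_p=\prod_{i>k}I_{ip_i}\quad(p\in\cP),
\]
and order $\cP$ coordinatewise.

\begin{definition}[Layered set]
A family $(K^p)_{p\in\cP}$ of OU subsets of $(0,R]^k$ is \emph{nested} if $K^p\supset K^q$ whenever $p\le q$. The OU set $K=\bigcup_pK^p\times C_p$ is then called \emph{$k$-layered}, and the $K^p$ are its \emph{layers}.
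\end{definition}

Here $\R^0$ is a single point of measure one. Thus a $0$-layered set is an OU union of cells, and for $k=d$ there is a single layer.

\section{Reduction to Finite-Dimensional Form}\label{sec:reduction}

By Section \ref{sec:formulation}, only $k$-layered sets matter for a $k$-free event. When $k=1$ each layer is an interval, so the reduction is complete. When $k=2$ the layers are planar sets and we must control their shape. We measure the complexity of the event and of the layers as follows.

\begin{definition}[Format of an event]
A subset of $\R^d$ has \emph{format} $(r,\delta)$, where $r,\delta\ge1$, if it is a Boolean combination of at most $r$ sets of the form
\[
\{x:\alpha\cdot(x_3,\ldots,x_d)\ge\pi(x_1,x_2)\},
\]
with $\alpha\in\R^{d-2}$, possibly zero, and $\pi$ a polynomial of degree at most $\delta$.
\end{definition}

The sets with $\delta=1$ are the polyhedral sets, convex or not. For $d=2$ every semialgebraic set has a format. For $d=3$ so does the epigraph of any $g$ that is polynomial or $+\infty$ on each of finitely many semialgebraic pieces.

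\begin{definition}[Degree of a set]
A subset of $\R^k$ has \emph{degree at most $N$} if, up to a null set, it is a union of connected components of $\{\pi\ne0\}$ for some nonzero polynomial $\pi$ of degree at most $N$. A planar set is \emph{$N$-polygonal} if $\pi$ can be taken to be a product of $N$ affine functions.
\end{definition}

Such a set is specified by the coefficients of $\pi$ and a choice among boundedly many components. Sets of bounded degree therefore form a finite-dimensional family. This family is also stable under limits.

\begin{lemma}\label{lem:compact}
Every sequence of nested families of OU subsets of $(0,R]^k$ has a subsequence whose indicators converge in $L^1$ to those of a nested family. Having degree at most $N$, and being $N$-polygonal, are preserved in the limit.
\end{lemma}

We say that a finite collection of functions on $\R^2$ has \emph{order $D$} if there is a nonzero polynomial $\sigma$ of degree at most $D$ such that, on each component of $\{\sigma\ne0\}$, each function is a polynomial of degree at most $D$. We call these components \emph{pieces}. The collection has \emph{affine order $D$} if, in addition, $\sigma$ is a product of affine functions and the functions are affine on each piece.

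\begin{lemma}\label{lem:section}
Let $E\subset\R^d$ have format $(r,\delta)$ and let $C\subset\R^{d-2}$ be a bounded box. Then
\[
(x_1,x_2)\mapsto\lambda_{d-2}\{z\in C:(x_1,x_2,z)\in E\}
\]
has order $\delta(r+2d)^{d-1}$. The order is affine if $d\le3$ and $\delta=1$.
\end{lemma}

A linear combination of such volumes, evaluated at a $2$-layered set, thus leads to the planar variational problem
\begin{equation}\label{eq:planar}
\max\ \sum_{p\in\cP}\int_{K^p}w_p\quad\text{over nested families of OU subsets of }(0,R]^2,
\end{equation}
where the weights $w_p$ have bounded order but are otherwise arbitrary.

Our approach to \eqref{eq:planar} is as follows. At each jump of the optimal boundary curves, we record its position and the heights before and after it. Optimality places this record in a semialgebraic set which, for generic weights, contains no arc along which the position increases and all heights decrease. Successive jumps of the same combinatorial type move in exactly that direction. The next lemma turns the absence of such arcs into a bound on the number of jumps. In it, a set has \emph{complexity at most $D$} if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$.

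\begin{lemma}\label{lem:chain}
For all $k$ and $D$ there is $N$ with the following property. If $Z\subset\R^k$ has complexity at most $D$ and contains points $v_1<v_2<\cdots<v_N$, then $Z$ contains a $C^1$ arc along which every coordinate has positive derivative.
\end{lemma}

The proof combines a Ramsey-type normalization due to Rosenthal, in the form given by \citet[Lemma 4.1]{BM}, with the polyhedral structure of semialgebraic sets on a logarithmic scale \citep{Alessandrini,AGS}. Monotone decompositions of two-dimensional definable sets are studied, by other methods, in \citet{BGV}. For affine weights we use an elementary count in place of Lemma \ref{lem:chain}.

\begin{proposition}\label{prop:planar}
Let $\cP$ be a partially ordered set with $m$ elements, and let $(w_p)_{p\in\cP}$ have order $D$. Then \eqref{eq:planar} has an optimal solution whose layers have degree at most $N$, where $N$ depends only on $m$ and $D$. If $\cP$ is totally ordered and the weights have affine order $D$, the layers can be taken $N$-polygonal with $N\le(m+D+2)^{c_0m}$, for an absolute constant $c_0$.
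\end{proposition}

We can now specify, in three cases, the class $\cK(R)$ of sets that remain.
\begin{description}
\item[(A)] $S$ is $k$-free with $k\le1$. Then $\cK(R)$ consists of all $k$-layered sets.
\item[(B)] $S$ is $2$-free and has format $(r,\delta)$. Then $\cK(R)$ consists of the $2$-layered sets whose layers have degree at most $N$.
\item[(C)] As in (B), with $d\le3$ and $\delta=1$. Then $\cK(R)$ consists of the $2$-layered sets whose layers are $N$-polygonal.
\end{description}

\begin{proposition}\label{prop:dominate}
One can choose $N=N(d,n,r,\delta)$ in case (B), and $N\le(n+r+2)^{c_1m}$ with an absolute constant $c_1$ in case (C), so that the following holds in all three cases. For $R>R_0$, every bounded OU function that vanishes outside $(0,R]^d$ is dominated by a non-negative combination of at most $n+d+1$ indicators of sets in $\cK(R)$.
\end{proposition}

Substituting $f=\sum_l\theta_l1_{K_l}$ into \eqref{eq:DRO} gives the program
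\begin{align}
\sup\ &\sum_{l=1}^{n+d+1}\theta_l\lambda_d(S\cap K_l)\nonumber\\
\text{subject to }&c=\sum_l\theta_l\lambda_d(K_l),\quad\underline c\le c\le\bar c\nonumber\\
&\sum_l\theta_l\lambda_{d-1}(\mathrm{pr}_iK_l)\le u_i,\quad i=1,\ldots,d\label{eq:finite}\\
&a_jc\le\sum_l\theta_l\lambda_d(B_j\cap K_l)\le b_jc,\quad j=1,\ldots,n\nonumber\\
&R>R_0,\quad\theta_l\ge0,\quad K_l\in\cK(R).\nonumber
\end{align}
Its variables are $R$, the weights $\theta_l$, and the finitely many parameters of the sets $K_l$. Putting the preceding steps together gives our main theorem.

\begin{theorem}\label{thm:main}
In each of the cases (A), (B) and (C), with $N$ as in Proposition \ref{prop:dominate}, the following hold.
\begin{description}
\item[(1)] The OU-DRO problem \eqref{eq:DRO} and the finite-dimensional program \eqref{eq:finite} have equal optimal values. Any optimal solution of \eqref{eq:finite} yields the optimal density $\sum_l\theta_l1_{K_l}$.
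\item[(2)] Every feasible density with bounded support is dominated by the density of a feasible solution of \eqref{eq:finite}.
\end{description}
\end{theorem}

A bivariate epigraph falls under case (A). Each $K_l$ is then a staircase with at most $m_2\le2n+1$ steps, and all heights other than the common cutoff $R$ are thresholds known in advance. The program has at most $(n+3)(2n+2)+1$ variables, against $(n+3)(24n+7)$ in \citet{LLZ}. For the ten box constraints in their experiments, their refined count gives $33$ steps per staircase and ours gives $6$. Case (B) also enlarges the bivariate theory, since for $d=2$ it admits every semialgebraic event, with no monotonicity assumption.

For events with no free coordinate, the cutoff can be removed and the program becomes linear. Take $k=0$, and write $C_p^R$ for the cells, allowing $R=\infty$. Let $\ell_{ij}$ be the length of $I_{ij}$ when $R=\infty$, with the convention $1/\infty=0$, and put
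\[
\rho_p=\lim_{R\to\infty}\lambda_d(S\cap C_p^R)/\lambda_d(C_p^R).
\]

\begin{corollary}\label{cor:LP}
Suppose $S$ is increasing in every coordinate, and some feasible density gives positive mass to every cell $C_p^\infty$. Then the limits $\rho_p$ exist, and the optimal value of \eqref{eq:DRO} is that of the following linear program in at most $(2n+1)^d$ variables $\mu_p\ge0$:
\begin{align}
\max\ &\sum_p\rho_p\mu_p\nonumber\\
\text{subject to }&\underline c\le\sum_p\mu_p\le\bar c,\qquad\sum_{p:\,p_i=1}\frac{\mu_p}{\ell_{i1}}\le u_i,\quad i=1,\ldots,d\nonumber\\
&a_j\sum_p\mu_p\le\sum_{p:\,\operatorname{int}C_p^\infty\subset B_j}\mu_p\le b_j\sum_p\mu_p,\quad j=1,\ldots,n\label{eq:LP}\\
&\frac{\mu_{p+e_i}}{\ell_{i,p_i+1}}\le\frac{\mu_p}{\ell_{ip_i}}\quad\text{whenever }p_i<m_i.\nonumber
\end{align}
\end{corollary}

\section{Failure of the Reduction in Dimension Four}\label{sec:failure}

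We now examine the hypotheses of Theorem \ref{thm:main}. The first observation is that three box constraints suffice to embed a linear optimization over bounded monotone functions into OU-DRO.

\begin{lemma}\label{lem:embed}
Let $1\le k<d$ and $Q=(1,2)^k$, and let $w:Q\to[-\frac12,\frac12]$ be Borel. Suppose that an indicator $1_{K^*}$ maximizes $\int_QFw$ over non-increasing $F:Q\to[0,1]$. Let $S=\{x_d\ge g(x_1,\ldots,x_k)\}$, where $g=\frac12-w$ on $Q$ and $g=1$ elsewhere. Then there are constraints with $n=3$, and a constant $\kappa>0$, such that:
\begin{description}
\item[(1)] all feasible densities vanish outside $(0,2]^d$, and \eqref{eq:DRO} has an optimal solution;
\item[(2)] if $\bar f$ is the marginal in $(x_1,\ldots,x_k)$ of any optimal solution, then the restriction of $\bar f/\kappa$ to $Q$ maximizes $\int_QFw$.
\end{description}
\end{lemma}

Take $d=3$, $k=2$ and $w=1_{K^*}-\frac12$, for any downward closed subset $K^*$ of $Q$. Every optimal density then has $\bar f=\kappa1_{K^*}$ almost everywhere on $Q$. A triangle $K^*$ shows that staircases do not suffice in case (C). A set $K^*$ bounded by a transcendental curve shows that case (B) needs some regularity of the event.

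With three free coordinates, regularity of the event no longer helps. A piecewise constant weight can force a monotone function to be constant along six families of axis-parallel segments. We join these segments into a hexagonal path, similar to the closure figures of web geometry \citep{BB}, which ends halfway between its starting point and the origin. Values prescribed at one scale are then copied to all smaller scales.

\begin{lemma}\label{lem:spiral}
There are a point $\zeta\ne0$ and a function $w:(-1,1)^3\to[-\frac12,\frac12]$, constant on each of finitely many polyhedral sets, with the following properties. The maximum of $\int Fw$ over non-increasing $F:(-1,1)^3\to[0,1]$ is attained by an indicator. For every integer $j\ge0$, every maximizer equals $1$ almost everywhere near $2^{-j}\zeta$, and $0$ almost everywhere near $\frac32\,2^{-j}\zeta$.
\end{lemma}

\begin{theorem}\label{thm:failure}
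For every $d\ge4$ there is an instance of \eqref{eq:DRO} with $n=3$, whose event is a $3$-free polyhedral epigraph, such that:
\begin{description}
\item[(1)] the optimum is attained, but no optimal density agrees almost everywhere with a semialgebraic function;
\item[(2)] for every $N$, restricting the problem to mixtures of OU sets of degree at most $N$ strictly lowers its optimal value.
\end{description}
\end{theorem}

As usual, an infeasible problem has value $-\infty$. The members of any semialgebraic family have bounded degree. Part (2) therefore rules out a reduction to any such family of OU sets, including unions of boundedly many boxes or simplices, even if the family is tailored to the instance.

\section{Generalization to Partial Orthounimodality}\label{sec:POU}

Suppose that only the first $d'$ coordinates are in the tail, and write $x=(x',z)$ with $x'\in(0,\infty)^{d'}$. Consider the finite measures
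\[
P(dx',dz)=f(x',z)\,dx'\,\mu(dz),
\]
where $\mu$ is any finite Borel measure on the range of $z$, the function $f$ is Borel, and each $f(\cdot,z)$ is OU. The \emph{partially orthounimodal (POU) problem} is \eqref{eq:DRO} over these measures, with the bounds on $T_i(P)=\lim_{\eta\downarrow0}P(x_i\le\eta)/\eta$ imposed for $i\le d'$ only. \citet{LLZ} reduce this problem for $d'=1$, where they likewise allow the law of $z$ to be singular. Our argument applies slice by slice.

\begin{corollary}\label{cor:POU}
Suppose that the slices $\{x':(x',z)\in S\}$ all fall under the same one of the cases (A), (B), (C) in dimension $d'$, with a common format in the last two cases. Then the value of the POU problem is unchanged if $P$ is restricted to the measures
\[
\sum_{l=1}^{n+d'+1}\theta_l1_{K_l}(x')\,dx'\,\delta_{z_l}(dz),\qquad\theta_l\ge0,\quad K_l\in\cK(R),\quad R>R_0,
\]
where $\delta_{z_l}$ is the unit mass at a variable point $z_l$.
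\end{corollary}

\section{Conclusion}

The bivariate reduction of OU-DRO extends to every dimension for events with one free coordinate, and for events of finite format with two. For piecewise polynomial epigraphs it extends to dimension three and no further. Two quantitative matters remain open. Our bound on $N$ is not explicit in case (B), and it is exponential in the number of layers in case (C). Also, outside Corollary \ref{cor:LP} the reduced programs are in general non-convex, as is the original bivariate one, and we make no claim about the cost of solving them.

\appendix
\section*{Appendix}

The proofs appear in the order of the statements. We use standard facts about semialgebraic sets over real closed fields: quantifier elimination, cell decomposition with its uniform complexity bounds, curve selection, semialgebraic choice, and piecewise monotonicity of functions of one variable \citep{BCR,vdD}. We also use two further results.
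\begin{description}
\item[(F1)] \citep{Richter} The integral of an integrable $\R^k$-valued function with respect to a positive measure is a non-negative combination of finitely many of its values.
\item[(F2)] \citep[Theorem 4]{AGS} Let $\mathbb K$ be a real closed field with a nontrivial convex valuation $\val$ and value group $\Gamma$. If $Z\subset\mathbb K_{>0}^k$ is semialgebraic, then $\val(Z)\subset\Gamma^k$ is a finite union of sets, each defined by finitely many conditions $\alpha\cdot\gamma>\beta$ or $\alpha\cdot\gamma=\beta$, with $\alpha\in\mathbb Z^k$ and $\beta\in\Gamma$.
\end{description}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:average}]
The mean is finite, since monotonicity gives $\int_0^\infty f(x)\,dx_i\le\int f/\prod_{j\ne i}x_j$. It is non-increasing in the other coordinates, and it lies between the infimum and the supremum of $f$ over $x_i\in I$. Hence $f'$ is OU.

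The $i$th side of each box either contains or misses the interior of $I$, so all masses are preserved. The marginals other than the $i$th do not change. The $i$th marginal is averaged over $I$, which cannot raise its essential supremum $T_i$.

If $S$ is increasing in $x_i$, then on each line in direction $e_i$ it meets $I$ in a final subinterval. The mean of a non-increasing function over a final subinterval is at most its mean over $I$. Integrating over the lines gives $\int_Sf\le\int_Sf'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:atoms}]
Let $v(f)$ list the total mass, the $n$ box masses, the $d$ values $T_i(f)$, and $\int_Sf$. By Fubini's theorem and monotone convergence, $v(f)=\int v(1_{K_s})\,d\mu(s)$. By (F1), $v(f)=\sum_l\theta_lv(1_{K_{s_l}})$ for finitely many $s_l$ and $\theta_l\ge0$, and we may discard null sets $K_{s_l}$.

Keeping these sets fixed, maximize the last entry over $\theta\ge0$ while holding the other $n+d+1$ entries constant. The feasible polyhedron is bounded because the total mass is fixed. A basic optimal solution has at most $n+d+1$ nonzero weights.
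\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
Take $\eta>0$ below every positive threshold. Apply Lemma \ref{lem:average} with $I=(0,\eta]$ in each coordinate in turn. The result $f_\eta$ is feasible and equals $f$ outside $\{\min_ix_i\le\eta\}$, so $\int_Sf_\eta\ge\int_Sf-\eta\sum_iu_i$.

The value $f_\eta(x)$ does not change when each $x_i$ is replaced by $\max(x_i,\eta)$. Thus $f_\eta(x)>s$ implies $sx_i\eta^{d-1}\le\int f$ for every $i$, and the OU sets $\{f_\eta>s\}$, $s>0$, are bounded. Now take $\eta$ small and apply Lemma \ref{lem:atoms} to $f_\eta=\int_0^\infty1_{\{f_\eta>s\}}\,ds$. If $f$ has bounded support, apply that lemma to $f$ itself.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
Pass to a subsequence along which the membership of each rational point in each layer is eventually constant. Let $K^p$ consist of the positive points lying strictly below some rational point that is eventually in layer $p$. These sets are OU and nested, and the indicators converge off $\partial K^p$. That boundary is null, since inside the open orthant it meets each line parallel to $(1,\ldots,1)$ at most once.

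Suppose the sets of layer $p$ are described by polynomials $\pi_\nu$ of degree at most $N$. Normalize their coefficient vectors and pass to a limit $\pi\ne0$. On a closed ball inside $\{\pi\ne0\}$, the polynomial $\pi_\nu$ has no zero for large $\nu$, so the limiting indicator is almost everywhere constant on that ball. It is therefore almost everywhere constant on each component of $\{\pi\ne0\}$. In the polygonal case, normalize each affine factor separately.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:section}]
Put $e=d-2$. For $e=0$, take $\sigma$ to be the product of the nonzero polynomials describing $E$. For $e\ge1$, first treat the right-hand sides $\beta=(\beta_1,\ldots,\beta_r)$ of the inequalities as independent parameters. Consider the $r+2e$ affine functions of $z$ consisting of the $\alpha_j\cdot z-\beta_j$ and those defining the facets of $C$. Any $e$ of them with independent linear parts vanish at a single point, a vertex, which depends affinely on $\beta$. Evaluating every function at every vertex gives at most $(r+2e)^{e+1}$ affine functions $L(\beta)$.

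Fix the sign, in $\{-,0,+\}$, of every $L(\beta)$. This defines a convex set of parameters. It also fixes the vertices and face lattices of the polytopes into which the hyperplanes cut $C$, and which of these polytopes satisfy the Boolean formula. Subdivide the polytopes barycentrically. Each simplex has vertices affine in $\beta$ and never degenerates on this convex set, so its volume is a polynomial of degree at most $e$ there.

Finally substitute $\beta_j=\pi_j(x_1,x_2)$, and let $\sigma$ be the product of those $L(\pi_1,\ldots,\pi_r)$ that are not identically zero. All the signs are constant on each component of $\{\sigma\ne0\}$, and the stated degree bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Call $Z$ \emph{rising} if some $v\in Z$ lies in the closure of $\{z\in Z:z>v\}$. This is a first-order property. If a real semialgebraic set is rising, curve selection gives a semialgebraic arc in $\{z\in Z:z>v\}$ issuing from $v$. Close to $v$ each coordinate is $C^1$ with a derivative of constant sign, and that sign must be positive. It therefore suffices to rule out non-rising sets of bounded complexity with arbitrarily long chains. Suppose such sets exist.

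\emph{Step 1: making the chains grow geometrically.} Color each triple $v<v'<v''$ of a chain by the set of coordinates $j$ for which $v'_j-v_j\le v''_j-v'_j$. By Ramsey's theorem, we may assume that all triples have the same color $J$, with chain lengths still unbounded. Remove the first and last points $v^-,v^+$, and intersect $Z$ with the open box between them. Apply the increasing map $t\mapsto t-v^-_j$ in the coordinates $j\in J$, and $t\mapsto1/(v^+_j-t)$ in the others. The new sets lie in $(0,\infty)^k$, are non-rising, and have bounded complexity. The colors of the triples containing $v^-$ or $v^+$ show that $v_{i+1}\ge2v_i$ along the new chains. After thinning, we have for each $\nu$ such a set $Z_\nu$ with a chain of length $\nu$ satisfying $v_{i+1}\ge\nu v_i$.

\emph{Step 2: passing to a logarithmic scale.} Let $\mathbb K$ be an ultrapower of $\R$ over a nonprincipal ultrafilter on the indices $\nu$. It is a real closed field. Call a positive element \emph{infinite} if it exceeds every real number, and \emph{finite} otherwise. By \L{}o\'s's theorem, the ultraproduct $Z\subset\mathbb K_{>0}^k$ of the $Z_\nu$ is semialgebraic and non-rising. It contains points $v_1,v_2,\ldots$ for which every coordinate ratio $v_{i+1,j}/v_{i,j}$ is infinite.

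Let $\Gamma$ be the quotient of $\mathbb K_{>0}$ by the subgroup of those $t$ with both $t$ and $1/t$ finite, written additively. It is a divisible ordered group, and the order-preserving quotient map $\val$ is a nontrivial convex valuation. Two of the vectors $\val(v_i)$, say $\gamma=\val(v)<\gamma'$, lie in the same one of the finitely many sets given by (F2). Let $\alpha\cdot\gamma=\beta$ range over the equations of that set. The homogeneous system $\alpha\cdot q=0$, $q>0$ has integer coefficients and the solution $\gamma'-\gamma\in\Gamma^k$. By Fourier--Motzkin elimination it has a rational solution, and hence an integer solution $q$. The other defining conditions are strict. So there is $s_0>0$ in $\Gamma$ such that $\gamma+sq\in\val(Z)$ for $0\le s\le s_0$.

\emph{Step 3: lifting the segment.} Choose $t_0$ with $\val(t_0)=s_0$, so that $t_0$ is infinite. Consider the set of $c\ge1$ in $\mathbb K$ such that, for every $t\in[1,t_0]$, some $z\in Z$ satisfies
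\begin{equation}\label{eq:lift}
c^{-1}\le\frac{z_j}{v_jt^{q_j}}\le c,\qquad j=1,\ldots,k,
\end{equation}
where $v_j$ is now the $j$th coordinate of $v$. By Step 2 this set contains every infinite element. It is semialgebraic and upward closed, so it has an infimum in $\mathbb K$. The infimum is finite, because half of an infinite element is infinite. Hence some finite $c$ belongs to the set.

Choose $z=z(t)$ in \eqref{eq:lift} semialgebraically. Split $[1,t_0]$ into finitely many intervals, on whose interiors each $z_j$ is continuous and either constant or strictly monotone. For one of these intervals the ratio of the endpoints is infinite. There \eqref{eq:lift} forces every $z_j$ to be strictly increasing. Thus $Z$ is rising, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:planar}]
Write $(x,y)$ for a point of the plane. Maximizers exist by Lemma \ref{lem:compact}. If weights converge in $L^1((0,R]^2)$, the objectives converge uniformly. By the same lemma, it therefore suffices to prove a uniform bound for a sequence of weights approximating $(w_p)$.

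\emph{Step 1: continuous weights.} Let $\phi=\sigma^2$; in the affine case, let $\phi$ instead be the least absolute value of the affine factors of $\sigma$. Truncate $w_p$ to the interval $[-\nu\phi,\nu\phi]$. The truncations are continuous, and converge to $w_p$ in $L^1$ on the square as $\nu\to\infty$. Their order is bounded in terms of $m$ and $D$ alone. Indeed, we multiply $\sigma$ by the nonzero differences between the finitely many polynomials compared in forming $\phi$ and the truncations. In the affine case the new order is affine and polynomial in $m+D$. We rename it $D$ and assume from now on that the weights are continuous. Being piecewise polynomial, they are then locally Lipschitz.

For nonempty $A\subset\cP$, put
\[
w_A=\sum_{p\in A}w_p,\qquad\Psi_A(x,y)=\int_0^yw_A(x,t)\,dt.
\]
Let $X_0$ be the set of at most $D$ values of $x$ with $\sigma(x,\cdot)\equiv0$. For $x\notin X_0$, all but finitely many points $(x,t)$ lie in a piece. By dominated convergence, $\Psi_A$ is therefore $C^1$ on $\{x\notin X_0\}$. On that set it is semialgebraic, with complexity bounded in terms of $D$, because it is a sum of polynomial primitives evaluated at $0$, at $y$ and at roots of $\sigma(x,\cdot)$.

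\emph{Step 2: generic weights.} A \emph{pattern} $\tau=(\cA^-,\cA^+)$ is a pair of partitions of the same nonempty set $J\subset\cP$. For $v=(x,(y_A^-)_{A\in\cA^-},(y_A^+)_{A\in\cA^+})$ define
\[
G_\tau(v)=\sum_{A\in\cA^-}\Psi_A(x,y_A^-)-\sum_{A\in\cA^+}\Psi_A(x,y_A^+),\qquad
L_\tau(v)=\sum_{A\in\cA^-}|A|y_A^--\sum_{A\in\cA^+}|A|y_A^+,
\]
and let $\Omega_\tau=\{v:x\notin X_0,\ L_\tau(v)>0\}$.

Adding a constant $\varepsilon$ to every weight replaces $G_\tau$ by $G_\tau+\varepsilon L_\tau$. If this function and its gradient both vanish at a point of $\Omega_\tau$, then $-\varepsilon$ is a critical value of $G_\tau/L_\tau$. A $C^1$ semialgebraic function has finitely many critical values, since it is constant on each of the finitely many smooth cells of its critical set. After adding an arbitrarily small constant, we may thus assume that
\begin{equation}\label{eq:generic}
\nabla G_\tau\ne0\quad\text{on }\{v\in\Omega_\tau:G_\tau(v)=0\},\quad\text{for every }\tau.
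\end{equation}
Excluding finitely many more values of $\varepsilon$, we may assume the same with $x$ and $y$ interchanged, and also that no $w_A$ vanishes identically on a piece.

\emph{Step 3: conditions at a jump.} Fix a maximizer. Up to null sets its layers are $\{0<x<R,\ 0<y<h_p(x)\}$, where $h=(h_p)$ is a non-increasing map from $(0,R)$ into
\[
\mathcal O=\{y\in[0,R]^{\cP}:y_p\ge y_q\text{ whenever }p\le q\}.
\]
Among all such maps, $h$ maximizes $\int_0^R\Phi(x,h(x))\,dx$, where $\Phi(x,y)=\sum_p\Psi_{\{p\}}(x,y_p)$.

Let $\xi\in(0,R)\setminus X_0$ be a discontinuity of $h$, and put $h^\pm=h(\xi\pm)$ and $J=\{p:h_p^->h_p^+\}$. Let $\cA^\pm$ partition $J$ according to the value of $h_p^\pm$, and let $y_A^\pm$ be the common value on a block $A$. This defines a pattern $\tau$ and a point $v(\xi)\in\Omega_\tau$ with first coordinate $\xi$. We claim that $v(\xi)$ belongs to
\[
Z_\tau=\Big\{v\in\Omega_\tau:\ G_\tau=0,\quad\frac{\partial G_\tau}{\partial x}\le0,\quad\frac{\partial G_\tau}{\partial y_A^\pm}\ge0\text{ for all }A\in\cA^\pm\Big\}.
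\]

We first use the classical inner variation that underlies the Weierstrass--Erdmann condition. Let $\varphi$ be smooth with compact support in a small interval around $\xi$. For small $|s|$, the map $h\circ(\mathrm{id}+s\varphi)^{-1}$ is admissible, with objective value
\[
\int\Phi(x+s\varphi(x),h(x))\,(1+s\varphi'(x))\,dx.
\]
The derivative at $s=0$ vanishes. So near $\xi$, the function $\Phi(x,h(x))$ agrees almost everywhere with an absolutely continuous function $E$ satisfying $E'=\Phi_x(x,h(x))$. Taking one-sided limits gives
\begin{equation}\label{eq:energy}
E(\xi)=\Phi(\xi,h^-)=\Phi(\xi,h^+),\qquad E(\xi+s)=E(\xi)+s\Phi_x(\xi,h^+)+o(s)\quad(s\downarrow0).
\end{equation}
In particular, $G_\tau(v(\xi))=0$.

Next let $y\in\mathcal O$ satisfy $h^+\le y\le h^-$. Replacing $h$ by $y$ on $[\xi,\xi+s)$ is admissible, so
\begin{equation}\label{eq:needle}
\int_\xi^{\xi+s}\big(\Phi(x,y)-E(x)\big)\,dx\le0\quad\text{for small }s>0.
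\end{equation}
For $y=h^-$, by \eqref{eq:energy}, the left side equals $\frac{s^2}2\big(\Phi_x(\xi,h^-)-\Phi_x(\xi,h^+)\big)+o(s^2)$. This proves $\partial G_\tau/\partial x\le0$. For general $y$, dividing \eqref{eq:needle} by $s$ gives
\begin{equation}\label{eq:pointwise}
\Phi(\xi,y)\le\Phi(\xi,h^-)=\Phi(\xi,h^+).
\end{equation}

For $A\in\cA^-$ and small $t>0$, we may take $y=h^--t1_A$. Indeed, membership in $\mathcal O$ could fail only if there were $p\le q$ with $p\in A$, $q\notin A$ and $h_p^-=h_q^-$. In that case $q\notin J$, so $h_q^+=h_q^-=h_p^->h_p^+$, contradicting $h^+\in\mathcal O$. Letting $t\downarrow0$ in \eqref{eq:pointwise} gives $\partial G_\tau/\partial y_A^-=w_A(\xi,y_A^-)\ge0$.

Likewise, for $A\in\cA^+$ we may take $y=h^++t1_A$. A failure would require $p\le q$ with $q\in A$, $p\notin A$ and $h_p^+=h_q^+$. Then $p\notin J$ and $h_p^-=h_q^+<h_q^-$, contradicting $h^-\in\mathcal O$. Hence $\partial G_\tau/\partial y_A^+=-w_A(\xi,y_A^+)\ge0$, and the claim is proved.

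\emph{Step 4: counting jumps.} Call a vector \emph{descending} if its $x$-coordinate is positive and all its other coordinates are negative. By \eqref{eq:generic} and the signs in the definition of $Z_\tau$,
\begin{equation}\label{eq:strict}
\nabla G_\tau(v)\cdot u<0\quad\text{for all }v\in Z_\tau\text{ and all descending }u.
\end{equation}
Since $G_\tau$ vanishes on $Z_\tau$, this set contains no $C^1$ arc with a descending tangent. On the other hand, if two jumps $\xi<\xi'$ have the same pattern, then
\[
h_p(\xi-)>h_p(\xi+)\ge h_p(\xi'-)>h_p(\xi'+)\qquad(p\in J),
\]
so $v(\xi')-v(\xi)$ is descending. The dimension and complexity of $Z_\tau$, and the number of patterns, are bounded in terms of $m$ and $D$. Lemma \ref{lem:chain}, applied after reversing the signs of the heights, now bounds the number of jumps in terms of $m$ and $D$.

In the affine, totally ordered case we count directly. Take the lines forming $\{\sigma=0\}$ together with $\{y=0\}$. Delete the at most $(D+1)^2$ abscissae of their crossing points and of the vertical lines. The lines cut each remaining open vertical slab into at most $D+2$ relatively closed convex bands. On each band, every $\Psi_A$ is a polynomial of degree at most two.

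Suppose two jumps have the same pattern, lie in the same slab, and have corresponding corners $(x,y_A^\pm)$ in the same bands. Along the segment from $v(\xi)$ to $v(\xi')$, the function $G_\tau$ is then a polynomial of degree at most two. It vanishes at both ends and, by \eqref{eq:strict}, has negative derivative at both ends. This is impossible. The blocks of the patterns that occur are intervals of $J$, so at most $8^m$ patterns occur. The number of jumps is thus at most
\begin{equation}\label{eq:count}
(D+1)^2+\big((D+1)^2+1\big)8^m(D+2)^{2m}.
\end{equation}

\emph{Step 5: the rest of the boundary.} Let $X$ consist of $0$, $R$ and the discontinuities of $h$. Let $Y$ consist of $0$, $R$ and the values that some $h_p$ takes on a whole interval. Such a value in $(0,R)$ is a jump of the same maximizer when $x$ and $y$ are interchanged. Step 4 therefore bounds both $|X|$ and $|Y|$.

Fix $p$ and $x\in(0,R)\setminus X$ with $h_p(x)\notin Y$. On any small enough open interval $U\ni x$, the map $h$ is continuous and $h_p$ is strictly decreasing. Choose $x'\in U$ for which $A=\{q:h_q(x')=h_p(x')\}$ has the fewest elements. By continuity and minimality, the set of layers coinciding with $h_p$ equals $A$ throughout a neighborhood of $x'$.

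If $w_A(x',h_p(x'))>0$, raise all $h_q$, $q\in A$, to the constant $h_p(x')$ on a short interval to the right of $x'$. If $w_A(x',h_p(x'))<0$, lower them to that constant on a short interval to the left. Either change preserves monotonicity. It also keeps the values in $\mathcal O$, because the other curves stay a positive distance away. And either change strictly improves the objective. Hence $w_A(x',h_p(x'))=0$. Shrinking $U$ shows that $(x,h_p(x))$ lies in the closed set $\bigcup_A\{w_A=0\}$.

Let $\pi$ be the product of $\sigma$, of the nonzero polynomials representing each $w_A$ on each piece, of the factors $x-\xi$ for $\xi\in X$, and of the factors $y-\eta$ for $\eta\in Y$. We have shown that the boundary of every layer lies in $\{\pi=0\}$, and $\deg\pi$ is bounded in terms of $m$ and $D$. In the affine case all factors are affine, and there are $O(D^2)$ pieces. The stated bound then follows from \eqref{eq:count} and Step 1.
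\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dominate}]
Let $0\le f\le M$ vanish outside $(0,R]^d$, where $M>0$. Apply Lemma \ref{lem:average} on every interval $I_{ij}$ with $i>k$. We may thus assume that $f$ depends on its last $d-k$ coordinates only through the cell $C_p$. Then $f=\int_0^M1_{\{f>s\}}\,ds$ is a mixture of $k$-layered sets. In case (A), Lemma \ref{lem:atoms} finishes the proof.

Let $k=2$. For $\eta>0$, let $v_\eta(f)\in\R^{n+d+2}$ list the integrals of $f$ over $\cD$, the boxes $B_j$, the slabs $\{x_i\le\eta\}$, and $S$. All these sets have format $(\max(r,2d),\delta)$. By Lemma \ref{lem:section}, maximizing a linear functional of $v_\eta(1_K)$ over $2$-layered $K$ is an instance of \eqref{eq:planar} of order
\[
D=m(n+d+2)\,\delta\,(r+4d)^{d-1}.
\]
This order does not depend on $\eta$, on $R$ or on the functional. In case (C) it is affine, and $\cP$ is totally ordered with $m\le2n+1$. Choose $N$ by Proposition \ref{prop:planar}; it has the stated dependence and size.

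Every such maximum is then attained in $\cK(R)$, and $v_\eta(\cK(R))$ is compact by Lemma \ref{lem:compact}. By separation, $v_\eta(f)/M$ lies in the convex hull of $v_\eta(\cK(R))$. Carath\'eodory's theorem gives
\[
f_\eta=M\sum_{l=1}^{n+d+3}\theta_{l,\eta}1_{K_{l,\eta}},\qquad K_{l,\eta}\in\cK(R),\quad\theta_{l,\eta}\ge0,\quad\sum_l\theta_{l,\eta}=1,
\]
with $v_\eta(f_\eta)=v_\eta(f)$.

Along a sequence $\eta\downarrow0$, the weights and the sets converge. The $L^1$ limit $f'$ is a finite non-negative combination of indicators from $\cK(R)$, with the same total mass, box masses and objective value as $f$. For $\eta\le t$,
\[
\frac1t\int_{\{x_i\le t\}}f_\eta\le\frac1\eta\int_{\{x_i\le\eta\}}f_\eta=\frac1\eta\int_{\{x_i\le\eta\}}f\le T_i(f).
\]
Letting $\eta\downarrow0$ and then $t\downarrow0$ gives $T_i(f')\le T_i(f)$. Thus $f'$ dominates $f$, and Lemma \ref{lem:atoms} reduces the number of terms to $n+d+1$.
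\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A feasible solution of \eqref{eq:finite} gives a feasible density for \eqref{eq:DRO} with the same objective value. Conversely, let $f$ be feasible and $\varepsilon>0$. Lemma \ref{lem:bounded} followed by Proposition \ref{prop:dominate} gives a feasible solution of \eqref{eq:finite} with value at least $\int_Sf-\varepsilon$. The cutoff $R$ may depend on $f$ and $\varepsilon$, but $N$ does not. This proves (1). The second statement of Lemma \ref{lem:bounded} gives (2) in the same way.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LP}]
Put $\rho_p^R=\lambda_d(S\cap C_p^R)/\lambda_d(C_p^R)$. For $R<R'$, the coordinatewise increasing affine map from $C_p^R$ onto $C_p^{R'}$ moves every point upward. So $\rho_p^R$ increases to a limit $\rho_p$.

Let $\mathrm{LP}_R$ be \eqref{eq:LP} with the coefficients $\rho_p^R$ and the interval lengths for cutoff $R$. Its feasible points are exactly the cell masses of the feasible densities that are constant on the cells $C_p^R$ and zero elsewhere. By Theorem \ref{thm:main} with $k=0$, the value of \eqref{eq:DRO} is the supremum over $R$ of the values of $\mathrm{LP}_R$. Every point feasible for $\mathrm{LP}_R$ is feasible for \eqref{eq:LP}, so this supremum is at most the value of \eqref{eq:LP}.

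For the reverse inequality, let $\mu^0>0$ be the cell masses of the density in the hypothesis. They are feasible for \eqref{eq:LP} by monotonicity, and each $u_i$ is positive. If $\mu$ is feasible for \eqref{eq:LP} and $0<\varepsilon<1$, then $(1-\varepsilon)\mu+\varepsilon\mu^0$ is feasible and strictly positive. It satisfies strictly every constraint that involves an infinite length, and is therefore feasible for $\mathrm{LP}_R$ when $R$ is large. Let $R\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Put $C=(0,1]^{d-k}$ and $\kappa=1/(2^k-1+\lambda_k(K^*))$. Take $\underline c=\bar c=1$ and all $u_i=1$. Require the boxes $(0,2]^k\times C$, $(0,1]^k\times C$ and $Q\times C$ to have masses $1$, $\kappa$ and $\kappa\lambda_k(K^*)$, respectively. The first requirement confines the support.

For feasible $f$, the marginal $\bar f$ is non-increasing and has mean $\kappa$ on $(0,1]^k$. Hence $\bar f\le\kappa$ on $Q$. Averaging over $x_d\in(0,1]$ as in Lemma \ref{lem:average},
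\begin{equation}\label{eq:embed}
\int_Sf\le\int_Q\Big(\frac12+w\Big)\bar f=\frac\kappa2\lambda_k(K^*)+\int_Q\bar fw\le\frac\kappa2\lambda_k(K^*)+\kappa\int_{K^*}w.
\end{equation}
The set $\tilde K=((0,2)^k\setminus Q)\cup K^*$ is OU, and $f^*=\kappa1_{\tilde K\times C}$ has the required masses. Moreover, $T_i(f^*)=2^{k-1}\kappa\le1$ for $i\le k$, and $T_i(f^*)=1$ for $i>k$. So $f^*$ is feasible, and it gives equality in \eqref{eq:embed}. Every optimal solution must then give equality too, which proves (2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spiral}]
\emph{Step 1: the hexagonal path.} To each label $(a,b)\in(0,1)^2$ attach the points
\begin{gather*}
V_0=(a,-b,-b),\quad V_1=(a,a,-b),\quad V_2=(-b,a,-b),\quad V_3=(-b,a,a),\\
V_4=(-b,-\tfrac b2,a),\quad V_5=(\tfrac a2,-\tfrac b2,a),\quad V_6=(\tfrac a2,-\tfrac b2,-\tfrac b2).
\end{gather*}
Note that $V_6(a,b)=V_0(a/2,b/2)$. For $i=1,\ldots,6$, the open segment from $V_{i-1}$ to $V_i$ is parallel to a coordinate axis. Write $\partial_{(i)}$ for the partial derivative along that axis, and $U_i$ for the union of these segments over all labels. Each $U_i$ is an open convex polytope in $(-1,1)^3$. Its intersections with lines parallel to that axis are exactly the segments.

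\emph{Step 2: a monotone indicator that is constant on the segments.} Let
\[
H=\{(a,b)\in(0,\infty)^2:a\le2^j\le b\text{ for some }j\in\mathbb Z\}.
\]
Then $2H=H$, and $1_H$ is non-increasing in $a$ and non-decreasing in $b$. We define $F^*(x,y,z)$ off the coordinate planes. It is $1$ on the negative orthant and $0$ on the positive orthant. On the other six orthants it is $1_H$ evaluated at the following pair:
\[
\begin{array}{ll@{\qquad\quad}ll}
(+,-,-):&(x,\ \max(-y,-z))&(+,+,-):&(\max(x,y),\ -z)\\
(-,+,-):&(y,\ \max(-x,-z))&(-,+,+):&(\max(y,z),\ -x)\\
(-,-,+):&(z,\ \max(-x,-2y))&(+,-,+):&(\max(z,2x),\ -2y).
\end{array}
\]
In each orthant the first entry is non-decreasing and the second is non-increasing, so $F^*$ is non-increasing there.

Suppose an axis-parallel line crosses the common open face of two of these six orthants. Close to the face, the pair is constant on each side. The two constants agree, except between $(+,-,+)$ and $(+,-,-)$, where they are $(2x,-2y)$ and $(x,-y)$. Since $2H=H$, the value of $F^*$ does not change at any of these crossings. Crossings into the positive orthant or out of the negative one cannot increase it. So $F^*$ is non-increasing, and it extends to the indicator of the downward closure of $\{F^*=1\}$.

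Substitution in the table shows that $F^*=1_H(a,b)$ on all six segments with label $(a,b)$. The pair obtained is $(a,b)$, except on the part of the sixth segment with $z<0$, where it is $(a/2,b/2)$.

\emph{Step 3: the weight.} Let $\zeta=(0.4,0,-0.6)$. The points $\zeta$ and $\frac32\zeta$ lie in $U_1$, with labels $(0.4,0.6)$ and $(0.6,0.9)$. The first label is interior to $H$, and the second is interior to its complement. Choose small open cubes $E_1\ni\zeta$ and $E_0\ni\frac32\zeta$ in $U_1$, on which $F^*$ equals $1$ and $0$, respectively.

Let $\psi_i$ be the distance to the complement of $U_i$. It is $1$-Lipschitz, piecewise affine, and positive exactly on $U_i$. Setting derivatives to zero where they do not exist, define
\[
w=\frac1{14}\Big(1_{E_1}-1_{E_0}-\sum_{i=1}^6\partial_{(i)}\psi_i\Big).
\]
This function is piecewise constant on polyhedral sets, and $|w|\le\frac12$.

Let $F$ be non-increasing with values in $[0,1]$. On each segment of $U_i$, integration by parts gives $\int F\,\partial_{(i)}\psi_i=\int\psi_i\,d(-F)\ge0$. Equality holds exactly when $F$ is constant on the segment. Therefore $\int Fw\le\lambda_3(E_1)/14$. Equality holds exactly when $F=1$ almost everywhere on $E_1$, $F=0$ almost everywhere on $E_0$, and $F$ is constant on almost every segment of each $U_i$. The function $F^*$ meets these conditions, so they characterize the maximizers.

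\emph{Step 4: propagation.} Let $F$ be a maximizer, and let $F_i(a,b)$ be its value on the $i$th segment, defined for almost every label. Put $F_7(a,b)=F_1(a/2,b/2)$. For $i=1,\ldots,6$, the segments carrying $F_i(a,b)$ and $F_{i+1}(a,b)$ share the endpoint $V_i(a,b)$. If $a<a'$ and $b>b'$, then $V_i(a,b)<V_i(a',b')$ in all three coordinates. Comparing points near these endpoints gives
\[
F_i(a,b)\ge F_{i+1}(a',b')\quad\text{and}\quad F_{i+1}(a,b)\ge F_i(a',b'),
\]
whenever the values are defined.

Consequently, if $F_i$ is almost everywhere equal to a constant on an open set $O$ of labels, then $F_{i+1}$ is almost everywhere equal to the same constant on $O$. After six steps, a constant value of $F_1$ on $O$ has been copied to $O/2$. Starting from the labels of $E_1$ and of $E_0$ and iterating proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:failure}]
Identify $(-1,1)^3$ with $Q=(1,2)^3$ by a translation and a positive dilation. Apply Lemma \ref{lem:embed} to the weight of Lemma \ref{lem:spiral}. The event is a $3$-free polyhedral epigraph, and the optimum is attained.

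(1) Suppose an optimal $f$ agrees almost everywhere with a semialgebraic $f_0$. Let $W$ be the set of $(x_1,x_2,x_3)$ over which the fiber of $\{f_0>0\}$ has nonempty interior. This set is semialgebraic. A semialgebraic set has positive measure exactly when it has nonempty interior, so $W$ agrees with $\{\bar f>0\}$ up to a null set. By Lemma \ref{lem:spiral}, the closure of the interior of $W$ contains all the points $2^{-j}\zeta$ and none of the points $\frac32\,2^{-j}\zeta$. It therefore meets a line in infinitely many components, which is impossible for a semialgebraic set.

(2) Suppose the restricted problem has the same value. By Lemma \ref{lem:atoms}, there is a maximizing sequence of feasible densities
\[
f_\nu=\sum_{l=1}^{d+4}p_{l\nu}\frac{1_{K_{l\nu}}}{\lambda_d(K_{l\nu})},
\]
where $(p_{l\nu})_l$ is a probability vector and the $K_{l\nu}\subset(0,2]^d$ are OU sets of positive volume and degree at most $N$. By Lemma \ref{lem:compact}, we may assume that the weights and the sets converge.

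If the $l$th limit set has positive volume, the $l$th term converges in $L^1$. Otherwise put $\eta_\nu=\lambda_d(K_{l\nu})^{1/d}\to0$. The OU property gives $K_{l\nu}\subset\{\min_ix_i\le\eta_\nu\}$, so $p_{l\nu}\le\eta_\nu\sum_iu_i\to0$.

Thus $f_\nu$ converges in $L^1$ to a finite non-negative combination of indicators of OU sets of degree at most $N$. The limit is feasible, since each $T_i$ is a supremum of $L^1$-continuous functionals. It is optimal and agrees almost everywhere with a semialgebraic function, contradicting (1).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:POU}]
The restricted measures belong to the POU class, so only one inequality needs proof. Given a feasible $P$, average $f(\cdot,z)$ over $(0,\eta]$ in each of the first $d'$ coordinates, as in the proof of Lemma \ref{lem:bounded}. This preserves feasibility and lowers the objective by at most $\eta\sum_{i\le d'}u_i$. It also makes every set $K_{s,z}=\{x':f(x',z)>s\}$, $s>0$, bounded.

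The new measure is the mixture of the measures $1_{K_{s,z}}\,dx'\otimes\delta_z$ with respect to $ds\,\mu(dz)$. By (F1), a finite non-negative combination of them has the same total mass, box masses, values $T_i$ and objective value. Choose $R>R_0$ so that all of its sets lie in $(0,R]^{d'}$. The slice of $B_j$ at any $z$ is either empty or a fixed box, so Proposition \ref{prop:dominate} applies to each term with its own slice of $S$. Finally, the linear programming step in the proof of Lemma \ref{lem:atoms} leaves at most $n+d'+1$ terms. Let $\eta\downarrow0$.
\end{proof}

\end{document}
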